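\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MI}{\mathrm{I}}

\title{Tight Bounds on Oracle Input Size for Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the total number of examples that an adversarial contextual bandit algorithm must pass to its offline optimization oracle. They hold both for i.i.d.\ contexts and for a known context sequence. Against an adaptive adversary, regret $R\ge\sqrt T$ over $T$ rounds requires $\Omega(\min\{(T/R)^4,(T/R)^2\sqrt T\})$ examples, even with two actions, polynomially many policies and full feedback. Thus no linear-time reduction has regret $o(T^{3/4})$, and the $T^{2/3}$ regret of Syrgkanis, Luo, Krishnamurthy and Schapire requires $T^{7/6}$ examples. Against a non-adaptive adversary the bound is $\Omega((T/R)^2)$. A recursive form of random playout matches both bounds up to $T^{o(1)}$ factors when the number of actions and the logarithm of the number of policies are $T^{o(1)}$. It does so for all $R\ge T^{2/3}$ with bandit feedback, and for all $R\ge\sqrt T$ with full feedback.
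\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions, and learns the cost of that action only. It is judged by its regret over $T$ rounds to the best of $N$ policies. Exp4~\cite{exp4} has regret $O(\sqrt{KT\log N})$, but keeps a weight for every policy. Oracle-based algorithms avoid this by leaving the policy class to an offline solver, which they call on datasets of their own making.

For adversarial costs, the first such algorithms had regret of order $T^{3/4}$~\cite{bistro,sks}. Syrgkanis, Luo, Krishnamurthy and Schapire~\cite{slks} obtained $O((KT)^{2/3}(\log N)^{1/3})$ when the contexts are i.i.d.\ or known in advance. Banihashem et al.~\cite{bhss} improved the dependence on $K$. Buzaglo and Hazan~\cite{buzaglo} obtained the $T^{2/3}$ rate against adaptive adversaries without knowing the context distribution. Recently, Banihashem and Hajiaghayi~\cite{bh} reached $\tilde O(\sqrt{KT\log N})$ for i.i.d.\ contexts and non-adaptive costs.

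All of these algorithms solve a large offline problem in every round. The solver has to read its input, so the running time is at least the total number of examples over all calls. We call this number the \emph{load}. The algorithm of~\cite{slks} already trades load against regret. It rounds each cost estimate to $0$ or to a large number $L$, and its simulated future costs are equally sparse, so only about $KT/L$ examples in each call are nonzero. At regret $T^{2/3}$ this gives a load of order $T^{5/3}$.

In this paper we determine how far the load can be reduced. For regret $R$ the answer is
\[
(T/R)^2\quad\text{(non-adaptive adversary)},\qquad
(T/R)^2\min\{(T/R)^2,\sqrt T\}\quad\text{(adaptive adversary)}.
\]
The lower bounds hold for $R\ge\sqrt T$, for randomized and improper learners with unlimited computation. The upper bounds match up to $T^{o(1)}$ factors when $K$ and $\log N$ are $T^{o(1)}$. They cover $R\ge T^{2/3}$ with bandit feedback and $R\ge\sqrt T$ with full feedback; see Table~\ref{tab}. In particular, against adaptive adversaries, $3/4$ is the optimal regret exponent at almost linear load. We also show that the condition on $\log N$ cannot be dropped. With a known context sequence, even a non-adaptive adversary forces load $\Omega((T/R)^2\log^2N/\log T)$.

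\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Feedback & Regret & One playout per round & Optimal, non-adaptive & Optimal, adaptive\\
\midrule
bandit & $T^{3/4}$ & $T^{3/2}$ \cite{slks} & $T^{1/2}$ & $T$\\
bandit & $T^{2/3}$ & $T^{5/3}$ \cite{slks,bhss} & $T^{2/3}$ & $T^{7/6}$\\
full & $T^{1/2}$ & $T^{2}$ \cite{cbs,rss} & $T$ & $T^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Load needed for a given regret, ignoring $T^{o(1)}$ factors in both. The last two columns are new.}
\label{tab}
\end{table}

Earlier oracle lower bounds answer different questions. Hazan and Koren~\cite{hk} rule out efficient learning with adversarial contexts that are not known in advance. Attias, Hanneke and Ramaswami~\cite{ahr1,ahr2} bound the number of calls, without charging for their size. Wu~\cite{wu} shows that realizability does not improve the $\sqrt{T\log N}$ rate of oracle-efficient transductive learning. The $T^{3/4}$ bound for projection-free learning~\cite{weibel} counts calls, and requires the learner to play inside an unknown convex set. We know of no earlier superlinear lower bound on the load in either setting of~\cite{slks}.

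Our lower bound plants a few weakly informative policies among many random ones, so that each planted policy takes a large call to find. The adversary works out from the learner's actions which planted policies are in use, and cancels their advantage. This tracing step comes from fingerprinting codes~\cite{tardos,dssuv} and their interactive versions~\cite{hu,su}. There, a traced user can be removed from the game. Here the learner keeps every policy it has found, so the cancellation must be built into the costs. The proof is in Section~\ref{sec:lower}.

The matching algorithm, in Section~\ref{sec:upper}, applies random playout~\cite{cbs,rss} recursively over a tree of time intervals. Each interval receives one policy from its parent and needs no other data from outside. We use the sparse estimates of~\cite{slks} and comparator-dependent penalties in the spirit of~\cite{frs}. For adaptive adversaries we average independent copies, as in robust streaming~\cite{hkmms}, and bound the information that leaks about each copy, as in~\cite{rz,fs}.

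\section{Model and Preliminaries}

\paragraph{Basic notation.}
We write $[n]=\{1,\dots,n\}$, $x_{1:t}=(x_1,\dots,x_t)$ and $(x)^+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\MI$ is mutual information. The letters $c,C$ without subscripts are positive absolute constants.

\paragraph{Contextual online learning.}
In round $t\in[T]$ the learner sees $x_t\in\cX$, plays one of $K$ actions $\hat y_t$, and pays $c_t(\hat y_t)\in[0,1]$. With \emph{bandit feedback} it observes this number, and with \emph{full feedback} it observes the vector $c_t$. Its regret to a class $\Pi$ of at most $N$ policies is
\[
\Reg=\sum_{t=1}^Tc_t(\hat y_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t)).
\]
We consider the two settings of~\cite{slks}. In the \emph{i.i.d.\ setting}, the contexts are independent draws from a distribution that the learner can sample. In the \emph{transductive setting}, the learner is told $x_{1:T}$ at the start.

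A \emph{non-adaptive} adversary makes $c_t$ a function of $t$ and $x_t$, as in~\cite{slks,bh}. An \emph{adaptive} adversary makes it a function of $x_{1:t}$ and $\hat y_{1:t-1}$. It does not see the learner's coins, oracle calls or current action.

\paragraph{Optimization oracle.}
The learner knows $T,K,N$ and accesses $\Pi$ only through calls. A call of \emph{size} $s\ge1$ is a list of examples $(x'_i,c'_i)\in\cX\times\mathbb R^K$, $i\in[s]$. The oracle returns a policy in $\Pi$ minimizing $\sum_ic'_i(\pi(x'_i))$, with ties broken by a fixed order. The learner may evaluate returned policies anywhere, free of charge. This oracle can simulate the value oracle of~\cite{bistro,slks}, so our lower bounds apply to that one too.

An \emph{instance} consists of the context distribution or sequence, the ordered class, and the adversary. A learner has \emph{regret $R$} if $\E[\Reg]\le R$ on every instance. It has \emph{load $W$} if the expected total size of its calls is at most $W$ on every instance.

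\section{A Lower Bound on the Load}\label{sec:lower}

In this section $T$ exceeds an absolute constant, $N\ge T^{48}$, and $\sqrt T\le R\le T/800$. Put
\[
\epsilon=\frac{400R}{T}\le\frac12,\qquad m=\frac{\log N}{4\epsilon^2}.
\]
A call is \emph{small} if its size is at most $m$, and \emph{large} otherwise.

There are two actions, $\pm1$, and the learner has full feedback. Costs have the form $c_t(a)=\frac12-\frac14ag_t$ with $|g_t|\le\frac76$, so
\begin{equation}\label{eq:gain}
4\,\Reg=\max_{\pi\in\Pi}\sum_tg_t\pi(x_t)-\sum_tg_t\hat y_t .
\end{equation}
We call these sums the \emph{gains} of $\pi$ and of the learner. More actions can be added by giving them cost $1$ and letting no policy use them.

In the transductive setting, let $\cX=[T]$ and $x_t=t$. In the i.i.d.\ setting, let the contexts be uniform on $\cX=[T^3]$. They are then distinct with probability at least $1-1/T$, and \emph{we condition on this event throughout the section}. The conditioning at most doubles any expected number of calls. Conditional expected regret $\epsilon T/200=2R$ implies unconditional expected regret at least $2R(1-1/T)-1>R$.

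The class contains a fixed set of \emph{decoys}, given by the next lemma. Its proof is in the supplementary material.

\begin{lemma}\label{lem:decoy}
There is a set $\Pi_0$ of at most $N/2$ policies, including both constant policies, with the following property. Fix any small call. Let $\pi$ be a random policy whose values are independent, with means in $[-\epsilon,\epsilon]$. Then the probability that $\pi$ has strictly smaller cost on this call than every decoy is at most $N^{-1/8}$.
\end{lemma}

The rest of the class consists of random \emph{planted} policies $\pi_1,\dots,\pi_M$, with $M\le N/2$. Draw $u(x)$ uniformly from $[-1,1]$, independently for each $x\in\cX$, and write $u_t=u(x_t)$. Each planted policy is \emph{biased} on a prescribed set of contexts. Given $u$, all values $\pi_i(x)$ are independent. They have mean $\epsilon u(x)$ where $\pi_i$ is biased and mean $0$ elsewhere. Ties go to decoys first, and then to planted policies according to independent uniform priorities. If the expected regret over this random instance exceeds $R$, then so does the expected regret on some fixed instance.

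If $\pi_i$ is biased at $x_t$, define
\[
\zeta_{i,t}=\frac{1-u_t^2}{2}\cdot\frac{\epsilon\,\pi_i(x_t)}{1+\epsilon u_t\pi_i(x_t)},
\]
and otherwise let $\zeta_{i,t}=0$. Given $u$ and the contexts, these variables are independent, have mean zero, and satisfy $|\zeta_{i,t}|\le\epsilon$. The following is a form of the fingerprinting identity~\cite{dssuv}.

\begin{lemma}\label{lem:finger}
Let $Y$ be a bounded function of the contexts, the ordered class, the learner's coins and $(u(x))_{x\ne x_t}$. Then $\E[Yu_t]=\sum_i\E[Y\zeta_{i,t}]$.
\end{lemma}

\begin{proof}
Condition on all the arguments of $Y$. The density of $u_t$ on $[-1,1]$ is then proportional to $f(s)=\prod_i(1+\epsilon s\pi_i(x_t))$, where $i$ ranges over the policies biased at $x_t$. Integration by parts gives
\[
\int_{-1}^1sf(s)\,ds=\int_{-1}^1\frac{1-s^2}{2}\,\frac{f'(s)}{f(s)}\,f(s)\,ds,
\]
and $\frac{1-u_t^2}{2}f'(u_t)/f(u_t)=\sum_i\zeta_{i,t}$.
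\end{proof}

We will compare the true run with the \emph{run without $i$}. There, $\pi_i$ is deleted from the class and ignored by the adversary, and all other randomness is unchanged. Given $u$, that run is independent of $\pi_i$. If the learner makes at most $N^{1/16}$ calls in expectation on every instance, Lemma~\ref{lem:decoy} gives
\begin{equation}\label{eq:small}
\Pr[\pi_i\text{ strictly beats all decoys on some small call of the run without }i]\le2N^{-1/16}.
\end{equation}

\begin{theorem}\label{thm:lower}
Consider a learner with regret $R$ that makes, in expectation on every instance, at most $N^{1/16}$ calls and at most $Q$ large calls.
\begin{enumerate}
\item[(a)] Against adaptive adversaries, in either setting, $Q\ge c\min\{(T/R)^2/\log T,\ \sqrt T\}$.
\item[(b)] Against non-adaptive adversaries, in either setting, $Q\ge c$.
\item[(c)] Against non-adaptive adversaries, in the transductive setting with $N\le2^T$, $Q\ge c\log N/\log T$.
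\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let
\[
M=\left\lfloor\min\left\{\frac1{72\epsilon^2\log T},\ \frac{\sqrt T}{300}\right\}\right\rfloor .
\]
If $M=0$, the claim follows from (b). Otherwise we assume $Q\le M/8$ and derive a contradiction. Plant $M$ policies, each biased on all of $\cX$.

\paragraph{The adversary.}
The \emph{score} of $i$ after round $t$ is $\sum_{\tau\le t}\hat y_\tau\zeta_{i,\tau}$. Let $A_t$ be the set of indices whose score reached $4\epsilon\sqrt T$ at some time before round $t$. The adversary plays
\[
g_t=u_t-\operatorname{clip}(V_t),\qquad V_t=\sum_{i\in A_t}\zeta_{i,t},
\]
where $\operatorname{clip}$ is projection onto $[-\frac16,\frac16]$. Once $u$ and the class are fixed, this depends only on the contexts so far and the past actions.

\paragraph{The learner gains little.}
Lemma~\ref{lem:finger} applies to $Y=\hat y_t$, because earlier costs involve $u$ only at earlier contexts. Hence
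\begin{equation}\label{eq:split}
\E\sum_tg_t\hat y_t=\sum_{i=1}^M\E\sum_{t:\,i\notin A_t}\hat y_t\zeta_{i,t}+\E\sum_t\hat y_t\bigl(V_t-\operatorname{clip}(V_t)\bigr).
\end{equation}
The $i$-th inner sum is the score of $i$, stopped when it first reaches the threshold. It is therefore at most $4\epsilon\sqrt T+\epsilon$.

The last term is at most $\E\sum_t(|V_t|-\frac16)^+$. The set $A_t$ may be correlated with the values $\pi_i(x_t)$, since the learner can look ahead. So we bound this sum for all increasing sequences of sets $A_{1:T}$ with $A_1=\emptyset$ at once. There are at most $T^M$ of them. For a fixed sequence, the $V_t$ are independent. With $\theta=12\log T$, Hoeffding's lemma gives
\[
\E\,e^{\theta(|V_t|-1/6)^+}\le1+2e^{\theta^2M\epsilon^2/2-\theta/6}\le1+\frac2T .
\]
The expected maximum over all sequences is thus at most $(M\log T+2)/\theta\le M$. As $\epsilon\sqrt T\ge1$, Equation~\eqref{eq:split} yields
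\begin{equation}\label{eq:learner}
\E\sum_tg_t\hat y_t\le6M\epsilon\sqrt T\le\frac{\epsilon T}{50}.
\end{equation}

\paragraph{Some policy gains more.}
Each call returns one policy, and $2Q\le M/4$. So there is an index $i$ such that, with probability at least $3/4$, no large call of the true run returns $\pi_i$. Let $\hat y'_t$ and $g'_t$ belong to the run without $i$. The two runs agree until the oracle returns $\pi_i$ or the score of $i$ reaches the threshold.

Condition on $u$, the contexts and the run without $i$. The terms $\hat y'_t\zeta_{i,t}$ are then independent and centered, with variance at most $\epsilon^2$. By Kolmogorov's inequality, their partial sums reach $4\epsilon\sqrt T$ with probability at most $1/16$. Together with~\eqref{eq:small}, this shows that the runs differ with probability at most $\frac14+\frac1{16}+2N^{-1/16}$.

Since $g'_tu_t\ge u_t^2-\frac16$,
\[
\sum_tg'_t\pi_i(x_t)\ge\epsilon\sum_t\Bigl(u_t^2-\frac16\Bigr)+\sum_tg'_t\bigl(\pi_i(x_t)-\epsilon u_t\bigr).
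\]
We have $\E u_t^2=\frac13$, so by Chebyshev's inequality the first term is at least $\epsilon T/8$, except with probability $O(1/T)$. The second has mean zero and variance at most $2T$. It is at least $-\epsilon T/24$, except with probability $1152/(\epsilon^2T)<0.01$.

Therefore $\pi_i$ gains at least $\epsilon T/12$ in the true run with probability at least $1/2$. One of the constant policies always has nonnegative gain, so the best policy gains at least $\epsilon T/24$ in expectation. By~\eqref{eq:gain} and~\eqref{eq:learner}, the expected regret is at least $\frac14(\frac1{24}-\frac1{50})\epsilon T\ge\epsilon T/200$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Let $k=1$ for (b), and $k=\lfloor\log N/(48\log T)\rfloor$ for (c). In both cases $1\le k\le T$ and $T^{3k}\le N^{1/16}$. We assume $Q\le k/100$ and derive a contradiction.

\paragraph{The instance.}
Let $g_t=u_t$. Split the rounds into $k$ consecutive epochs, each of length at most $2T/k$. For each $j\in[k]$, plant $T^{3(k-j)}$ policies of \emph{type} $j$, biased on the contexts of epochs $1,\dots,j$. When $k=1$, the single planted policy is biased on all of $\cX$. In total $M\le2N^{1/16}/T^3$.

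By~\eqref{eq:small}, the expected number of planted policies that are ever returned is at most
\begin{equation}\label{eq:found}
2Q+2MN^{-1/16}\le k/40 .
\end{equation}
The same bound holds for any other choice of at most $M$ planted policies.

\paragraph{Policies are not found early.}
Call a return \emph{early} if it happens during an epoch whose index is less than the type of the returned policy. Let $B$ be the event that some return is early.

Fix $j<k$. Suppose that some policy of type above $j$ is returned by the end of epoch $j$, and let $\pi_i$ be the first. Then $\pi_i$ is also returned by that time when all other policies of type above $j$ are deleted. In this reduced run, up to the end of epoch $j$, the values of $u$ on later epochs affect only $\pi_i$. After averaging over them, $\pi_i$ is distributed as one more policy of type $j$. By exchangeability and~\eqref{eq:found}, each fixed $\pi_i$ is returned by that time in its reduced run with probability at most $(k/40)/T^{3(k-j)}$.

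There are at most $2T^{3(k-j-1)}$ policies of type above $j$. Summing over them and over $j$ gives $\Pr[B]\le k^2/(20T^3)\le1/T$.

\paragraph{Regret bound.}
Let $Y_t=\hat y_t$ if no early return has occurred before the action of round $t$, and $Y_t=0$ otherwise. Define $Y_t^{-i}$ in the same way for the run without $i$. Then $\E[Y_t^{-i}\zeta_{i,t}]=0$. For $t$ in epoch $j$, Lemma~\ref{lem:finger} gives
\[
\E[Y_tu_t]=\sum_i\E[(Y_t-Y_t^{-i})\zeta_{i,t}]\le2\epsilon\sum_{i\text{ of type}\,\ge j}\Pr[Y_t\ne Y_t^{-i}].
\]
For $i$ of type $j$, the event $Y_t\ne Y_t^{-i}$ requires $\pi_i$ to be returned. For $i$ of higher type, it requires $\pi_i$ to be the first early return, and these events are disjoint. So the last sum is at most $F_j+\Pr[B]$, where $F_j$ is the expected number of type-$j$ policies returned. Using~\eqref{eq:found},
\[
\E\sum_tg_t\hat y_t\le\frac{2T}{k}\cdot2\epsilon\sum_jF_j+T(2\epsilon+1)\Pr[B]\le\frac{\epsilon T}{10}+2 .
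\]
The policy of type $k$ has expected gain $\epsilon T/3$. So the expected regret exceeds $\epsilon T/200$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:lower}
In the three cases of Theorem~\ref{thm:lower}, every learner with regret $R$ has load at least, respectively,
\[
c\,\frac{T^2\log N}{R^2}\min\Bigl\{\frac{T^2}{R^2\log T},\sqrt T\Bigr\},\qquad
c\,\frac{T^2\log N}{R^2},\qquad
c\,\frac{T^2\log^2N}{R^2\log T}.
\]
In particular, load $O(T)$ forces regret $\Omega(T^{3/4})$ against adaptive adversaries.
\end{corollary}

\begin{proof}
If the load $W$ is at most $N^{1/16}$, apply Theorem~\ref{thm:lower} with $Q=W/m$. Otherwise $W>N^{1/32}N^{1/32}\ge cT^{3/2}\log^2N$, which implies all three bounds.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

We now allow any $K,N,T\ge2$. Fix integers $h\ge1$ and $n\in[T]$, and let $\gamma=n/T$.

The learner explores each round with probability $\gamma$. It then plays a uniform action $a$, sets $z_t=(x_t,a)$, and draws a reward $r_t\in\{0,1\}$ with mean $1-c_t(a)$. In the other rounds, $z_t=\bot$ and $r_t=0$. Write $\pi(z)=\mathbf 1\{\pi(x)=a\}$ for $z=(x,a)$, and $\pi(\bot)=0$. In both settings the data $Z=(z_t,r_t)_{t\le T}$ have the following property:
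\begin{equation}\label{eq:data}
z_t\text{ is independent of }(z,r)_{1:t-1},\text{ and the learner can sample from its law }D_t .
\end{equation}
We first build a procedure that proposes a policy $\hat\pi_t$ before seeing $z_t$, and keeps the following quantity small:
\[
\widehat\Reg=\max_{\pi\in\Pi}\sum_tr_t\pi(z_t)-\sum_tr_t\hat\pi_t(z_t).
\]

\subsection{Recursive random playout}

Define
\[
b=\lceil T^{1/h}\rceil,\qquad \cL=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\},\qquad
\Lambda=\log(eNT|\cL|),\qquad \kappa_\ell=(48\sqrt\Lambda)^\ell .
\]
For $0\le\ell\le h$, the \emph{nodes} of level $\ell$ are the consecutive intervals of length $b^\ell$ that partition $[T]$; the last may be shorter. They form a tree with root $[T]$, in which each node has at most $b$ children. Every node $I$ receives an \emph{anchor} $\alpha_I\in\Pi$ before its first round. The root's anchor is any fixed policy, and $\hat\pi_t=\alpha_{\{t\}}$.

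For each level $\ell\ge1$ and each $t$, draw a point $z'_t\sim D_t$ and two uniform signs $\xi_t,\xi'_t$. These \emph{playout variables} are independent and are drawn only once. We omit their level from the notation, and write $\omega$ for the whole collection.

Consider a node $I$ of level $\ell\ge1$, with anchor $\alpha$ and children $I_1,\dots,I_k$. Let $\sigma=16\kappa_{\ell-1}$, so that $\kappa_\ell=3\sigma\sqrt\Lambda$. A \emph{candidate} is a pair $w=(\pi,\lambda)\in\Pi\times\cL$ or the symbol $\star$. For a pair, put $v_w(z)=|\pi(z)-\alpha(z)|$ and
\begin{align*}
H_j(w)&=\sum_{t\in I_j}r_t\bigl(\pi(z_t)-\alpha(z_t)\bigr),&
P_j(w)&=\lambda\sum_{t\in I_j}v_w(z_t),\\
G_j(w)&=\sum_{t\in I_j}(\sigma\xi_t+3\lambda\xi'_t)\,v_w(z'_t),&
P'_j(w)&=\lambda\sum_{t\in I_j}v_w(z'_t).
\end{align*}
Here $H_j$ is the reward relative to the anchor and $G_j$ is noise. The terms $P_j$ and $P'_j$ penalize disagreement with the anchor. The score outside child $j$ is
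\[
S_j(w)=\sum_{i<j}(H_i-P_i)(w)+\sum_{i>j}(G_i-P'_i)(w)-\frac{\sigma^2\Lambda}{\lambda}.
\]
The symbol $\star$ stands for the policy $\alpha$, and all these functions are zero at $\star$. Algorithm~\ref{alg} chooses the children's anchors.

\begin{algorithm}[h]
\caption{Recursive random playout at a node $I$ with anchor $\alpha$}\label{alg}
\begin{algorithmic}
\IF{$I=\{t\}$ has level $0$}
\STATE Propose $\hat\pi_t=\alpha$ and observe $(z_t,r_t)$.
\ELSE
\FOR{each child $I_j$ of $I$, in order}
\STATE Find a candidate $w_j$ that maximizes $S_j-P'_j$.
\STATE Run the procedure at $I_j$, with the policy of $w_j$ as its anchor.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

Since $\pi(z)\in\{0,1\}$, the quantity $v_w(z)$ is affine in $\pi(z)$. So $w_j$ can be found with one call for each $\lambda$. The call has at most one example for each point $z_t\ne\bot$ or $z'_t\ne\bot$ with $t\in I$. If there are no examples to pass, then $\star$ wins and no call is needed. Each point occurs in at most $b|\cL|$ calls per level, so the load is
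\begin{equation}\label{eq:load}
O(hb|\cL|n)=O(hT^{1/h}n\log T).
\end{equation}

The analysis uses two elementary lemmas, proved in the supplementary material. The first says that noise pays for the distance to the leader.

\begin{lemma}\label{lem:anchor}
Let $S$ be a function on a finite set, maximized at $w_0$. Let each element $w$ have a vector $v_w\in\mathbb R^s$, and let $\xi$ be uniform on $\{\pm1\}^s$. For every $\beta\ge0$,
\[
\max_w\Bigl[S(w)+\frac\beta4\|v_w-v_{w_0}\|_2\Bigr]\le\E\max_w\bigl[S(w)+\beta\langle\xi,v_w\rangle\bigr].
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $F$ be a function of $s$ independent variables, each equal to a fixed null value with probability $1-\gamma$. Suppose that changing one variable changes $F$ by at most $D$. Then $\E e^{\theta(F-\E F)}\le e^{\theta^2D^2\gamma s}$ for $0\le\theta\le1/D$.
\end{lemma}

We bound an exponential moment of the regret, since this is what adaptive adversaries will require.

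\begin{lemma}\label{lem:main}
Let $B=(3h+1)\kappa_h\sqrt n$. If $Z$ satisfies~\eqref{eq:data} and is independent of $\omega$, then $\E\exp(\widehat\Reg/B)\le e^2$.
\end{lemma}

\begin{proof}
Let $d_I(\pi,\pi')=\sum_{t\in I}|\pi(z_t)-\pi'(z_t)|$. Define the \emph{excess} of a node $I$ of level $\ell$ as
\[
\cE(I)=\max_\pi\Bigl[\sum_{t\in I}r_t\pi(z_t)-\kappa_\ell\sqrt{d_I(\pi,\alpha_I)}\Bigr]-\sum_{t\in I}r_t\hat\pi_t(z_t).
\]
At level $0$ we have $\cE(I)\le0$, because $\kappa_0=1$. We bound the excess of any other node by that of its children. With the notation above, let
\[
\Phi_{j-1}=\max_w[S_j+G_j-P'_j],\qquad \Phi_j=\max_w[S_j+H_j-P_j]\qquad(j\in[k]).
\]
The two formulas agree where both apply.

\paragraph{Final condition.}
Fix $\pi$ and let $d=d_I(\pi,\alpha)$. We claim that
\begin{equation}\label{eq:final}
\sum_{t\in I}r_t\bigl(\pi(z_t)-\alpha(z_t)\bigr)-\kappa_\ell\sqrt d\le\Phi_k .
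\end{equation}
If $d\le\sigma^2\Lambda$, the left side is at most $d-3\sigma\sqrt{\Lambda d}\le0$, while $\star$ ensures $\Phi_k\ge0$. Otherwise $\sigma\sqrt{\Lambda/d}\in[1/T,1)$, and we choose $\lambda\in\cL$ between half of this number and the number itself. Then $\lambda d+\sigma^2\Lambda/\lambda\le\kappa_\ell\sqrt d$, so the candidate $(\pi,\lambda)$ gives~\eqref{eq:final}.

\paragraph{$j$-th step condition.}
Drop the index $j$ from $S_j,P_j,P'_j$. For a candidate $w$ with policy $\pi$, let $\delta(w)=\kappa_{\ell-1}\sqrt{d_{I_j}(\pi,\alpha_{I_j})}$. The definition of $\cE(I_j)$ gives
\begin{equation}\label{eq:step}
\Phi_j\le\sum_{t\in I_j}r_t\bigl(\hat\pi_t(z_t)-\alpha(z_t)\bigr)+\cE(I_j)+\max_w[S-P+\delta].
\end{equation}
Let $X(w)=\sum_{t\in I_j}\eta_tv_w(z_t)$, with fresh uniform signs $\eta_t$. We have $\sum_{t\in I_j}(v_w(z_t)-v_{w_j}(z_t))^2=d_{I_j}(\pi,\alpha_{I_j})$, and $w_j$ maximizes $S-P'$. So Lemma~\ref{lem:anchor} with $\beta=\sigma/2$ gives
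\[
\max_w[S-P'+2\delta]\le\E_\eta\max_w[S-P'+\tfrac\sigma2X].
\]
Now use the identities
\begin{align*}
S-P+\delta&=\tfrac12(S-P'+2\delta)+\tfrac12(S-2P+P'),\\
S-P'+\tfrac\sigma2X&=\tfrac12(S-P+\sigma X)+\tfrac12(S-2P'+P).
\end{align*}
They show that the last term of~\eqref{eq:step} is at most
\[
U_j=\tfrac14\E_\eta\max_w[S-P+\sigma X]+\tfrac14\max_w[S-2P'+P]+\tfrac12\max_w[S-2P+P'].
\]
Put $\Delta(I_j)=U_j-\Phi_{j-1}$. Summing~\eqref{eq:step} over $j$ and using~\eqref{eq:final}, we obtain
\begin{equation}\label{eq:rec}
\cE(I)\le\Phi_0+\sum_j\Delta(I_j)+\sum_j\cE(I_j).
\end{equation}

We claim that $\Delta(I_j)$ has nonpositive mean when $S$ and $\alpha$ are fixed and $(z_t,z'_t,\xi_t,\xi'_t)_{t\in I_j}$ are drawn independently. Let $\mu$ be the mean of $\Phi_{j-1}$ in this experiment. By Jensen's inequality, deleting either family of signs from $G_j$ cannot increase this mean. Since $z_t$ and $z'_t$ have the same law, the first maximum in $U_j$ has mean at most $\mu$.

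The other two maxima have equal means. Write $S-2P+P'=S-\frac12(P+P')+\frac32(P'-P)$, and exchange $z_t$ with $z'_t$ whenever $\xi'_t=-1$. This gives
\begin{align*}
\E\max_w[S-2P+P']
&=\E\max_w\Bigl[S-\tfrac12(P+P')+\tfrac32\lambda\sum_{t\in I_j}\xi'_t\bigl(v_w(z'_t)-v_w(z_t)\bigr)\Bigr]\\
&\le\E\max_w\Bigl[S-P'+3\lambda\sum_{t\in I_j}\xi'_tv_w(z'_t)\Bigr]\le\mu .
\end{align*}
The first inequality splits the maximum into two halves with the same law. This proves the claim.

\paragraph{Initial condition.}
Let $\theta=1/(\kappa_h\sqrt n)$, so that $\theta\sigma\le1/(3\sqrt n)$ at every level. Fix $\alpha$ and a pair $w=(\pi,\lambda)$. Let $Y_w=\sum_j(G_j-P'_j)(w)-\sigma^2\Lambda/\lambda$ and $\theta_w=\max\{\theta,\lambda/\sigma^2\}$. Then
\[
\E\,e^{\theta_w(\sigma\xi_t+3\lambda\xi'_t-\lambda)}\le e^{\theta_w^2\sigma^2-\theta_w\lambda}\le e^{\theta^2\sigma^2}.
\]
Since $v_w(z'_t)=1$ with probability at most $\gamma$,
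\[
\E\,e^{\theta_wY_w}\le\bigl(1+\gamma(e^{\theta^2\sigma^2}-1)\bigr)^Te^{-\Lambda}\le e^{1-\Lambda}.
\]
As $\Phi_0=\max\{0,\max_wY_w\}$, we have $e^{\theta\Phi_0}\le1+\sum_we^{\theta_wY_w}$. Hence $\E e^{\theta\Phi_0}\le1+1/T$.

\paragraph{Regret bound.}
Let $\bar\Delta(I_j)$ be the average of $\Delta(I_j)$ over $(z_t)_{t\in I_j}$, with $S_j$, $\alpha$ and the playout variables fixed. Let $n'$ be the number of rounds with $z_t\ne\bot$. Unrolling~\eqref{eq:rec} gives
\[
\widehat\Reg\le\kappa_h\sqrt{n'}+\sum_{\ell=1}^h\Bigl(\sum_I\Phi_0(I)+\sum_{I'}\bigl(\Delta(I')-\bar\Delta(I')\bigr)+\sum_{I'}\bar\Delta(I')\Bigr),
\]
where $I$ ranges over level $\ell$ and $I'$ over level $\ell-1$. By convexity, it suffices to show $\E e^{\theta Y}\le e^2$ for each of these $3h+1$ terms $Y$.

For the first term, use $\sqrt{n'/n}\le\frac12+\frac{n'}{2n}$ and $\E e^{n'/(2n)}\le e$.

For $\sum_I\Phi_0(I)$, condition on $Z$ and the playout variables of levels above $\ell$. This fixes all anchors of level $\ell$ and makes the summands independent. The bound is $(1+1/T)^T\le e$.

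For the last two sums, note that changing $z_t$, or the triple $(z'_t,\xi_t,\xi'_t)$, for one $t\in I'$ changes $\Delta(I')$ by at most $3\sigma$. The signs play no role when $z'_t=\bot$. So Lemma~\ref{lem:conc} applies with $D=3\sigma$, and contributes a factor $\exp(9\theta^2\sigma^2\gamma|I'|)\le e^{|I'|/T}$ for the node $I'$.

For $\sum(\Delta-\bar\Delta)$, condition on $\omega$ and reveal $Z$ node by node, forward in time. By~\eqref{eq:data}, each summand is centered given the earlier data. For $\sum\bar\Delta$, condition on $Z$ and the playout variables of higher levels, and reveal those of level $\ell$ node by node, backward in time. The function $S_j$ is then known before $I_j$ is revealed, so each summand has nonpositive conditional mean by the claim above. In both cases the factors multiply to at most $e$.
\end{proof}

\subsection{From playout to bandits}

Against a non-adaptive adversary, the learner plays $\hat\pi_t(x_t)$ whenever it does not explore.

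Against an adaptive adversary, it runs $J=\lceil\min\{n,\sqrt{KT}\}\rceil$ copies of Algorithm~\ref{alg}. They share the data $Z$ and have independent playout variables $\omega_1,\dots,\omega_J$. Let $\nu_t(a)$ be the number of copies whose current policy plays $a$ at $x_t$. When it does not explore, the learner draws its action from
\[
q_t(a)=\frac{\nu_t(a)+1}{J+K}.
\]

\begin{theorem}\label{thm:upper}
In either setting, these learners have regret at most
\[
n+\frac{KT}{\sqrt n}\bigl(C\log(NT)\bigr)^{h/2}.
\]
The load is $O(hT^{1/h}n\log T)$ against non-adaptive adversaries, and $J$ times as large against adaptive adversaries. With full feedback, the additive term $n$ can be removed.
\end{theorem}

\begin{proof}
The load follows from~\eqref{eq:load}.

\paragraph{Reduction to the sampled data.}
Condition on everything before the exploration coin of round $t$. Then $r_t\pi(z_t)$ is a Bernoulli variable with mean $p_t(\pi)=\frac\gamma K(1-c_t(\pi(x_t)))$, for each fixed $\pi$ and for each proposed policy. A Bernoulli variable $Y$ with mean $p$ satisfies $\E e^{s(p-Y)}\le e^{s^2p/2}$ for $s\ge0$. Therefore
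\[
\E\max_\pi\sum_t\bigl(p_t(\pi)-r_t\pi(z_t)\bigr)\le\sqrt{2n\log N}.
\]
Let $\widehat\Reg_j$ belong to copy $j$. Exploration costs at most $n$ in expectation, and the $K$ extra votes in $q_t$ cost at most $KT/J\le2KT/\sqrt n$. So
\[
\E[\Reg]\le n+\frac{2KT}{\sqrt n}+\frac{KT}{n}\Bigl(\frac1J\sum_j\E\,\widehat\Reg_j+\sqrt{2n\log N}\Bigr).
\]
This also holds in the non-adaptive case, with one copy and no extra votes. With full feedback, the learner can form $r_t$ without playing the sampled action, which removes the term $n$.

It remains to bound the average of $\E\,\widehat\Reg_j$ by $3B$. In the non-adaptive case, $Z$ is independent of $\omega$, and Lemma~\ref{lem:main} gives $\E\,\widehat\Reg\le2B$.

In the adaptive case, $\widehat\Reg_j$ is still a function of $(\omega_j,Z)$, and Lemma~\ref{lem:main} applies under the product of their marginal laws. The Donsker--Varadhan inequality, $\E_PF\le\mathrm{KL}(P\|P')+\log\E_{P'}e^F$, gives
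\[
\E\,\widehat\Reg_j\le B\bigl(2+\MI(\omega_j;Z)\bigr).
\]
We show that $\sum_j\MI(\omega_j;Z)\le\min\{n,KT/J\}$, which is at most $J$.

\paragraph{Information in the rewards.}
The point $z_t$ is independent of the earlier data and of $\omega_{1:J}$. The reward $r_t$ is one bit, and it is zero when $z_t=\bot$. By independence of the $\omega_j$ and the chain rule,
\[
\sum_j\MI(\omega_j;Z)\le\MI(\omega_{1:J};Z)\le\gamma T\log2\le n .
\]

\paragraph{Information in the actions.}
Let $\mathcal H$ be the history of contexts, costs, exploration draws, actions and rewards. It determines $Z$. Let $\omega_{-j}$ collect the playout variables of all copies other than $j$. Let $q_t^{-j}$ be $q_t$ with the vote of copy $j$ removed, renormalized.

In generating $\mathcal H$, only the draws from $q_t$ have a conditional law that depends on $\omega_j$. Also, $q_t^{-j}$ is determined by the history so far and $\omega_{-j}$. Hence
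\[
\MI(\omega_j;Z)\le\MI(\omega_j;\mathcal H\mid\omega_{-j})\le\sum_t\E\,\mathrm{KL}(q_t\|q_t^{-j}).
\]
If copy $j$ votes for $a$, then with $J'=J+K$,
\[
\mathrm{KL}(q_t\|q_t^{-j})\le\sum_{a'}\frac{q_t(a')^2}{q_t^{-j}(a')}-1
=\frac{J'-1}{J'^2}\Bigl(J'+1+\frac1{\nu_t(a)}\Bigr)-1\le\frac1{J\nu_t(a)}.
\]
The sum over $j$ is at most $K/J$ in each round, and so at most $KT/J$ in total.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $2\le K\le T^{o(1)}$ and $48\log T\le\log N\le T^{o(1)}$. Fix $\rho\in[\frac23,1)$ for bandit feedback, or $\rho\in[\frac12,1)$ for full feedback. In either setting, regret $T^{\rho+o(1)}$ is achievable with load $T^{w+o(1)}$ and requires load $T^{w-o(1)}$, where
\[
w=\begin{cases}
2-2\rho&\text{against non-adaptive adversaries},\\
\min\{4-4\rho,\ \frac52-2\rho\}&\text{against adaptive adversaries}.
\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bounds are Corollary~\ref{cor:lower}. For the upper bounds, use Theorem~\ref{thm:upper} with $n=\lceil T^{2-2\rho}\rceil$ and $h=\lceil\sqrt{\log T/\log\Lambda}\,\rceil$. Since $\log\Lambda=o(\log T)$, both $hT^{1/h}$ and $(C\log(NT))^{h/2}$ are $T^{o(1)}$. Finally, $n=O(T^\rho)$ when $\rho\ge\frac23$.
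\end{proof}

\section{Discussion}

When $K$ and $\log N$ are $T^{o(1)}$, the regret exponent of~\cite{slks} can be kept while the load falls from $T^{5/3}$ to $T^{2/3+o(1)}$ against non-adaptive adversaries, and to $T^{7/6+o(1)}$ against adaptive ones. Neither exponent can be lowered. For very rich classes there is almost no room. With a known context sequence and $\log N=T^{1-o(1)}$, regret $T/800$ already requires load $T^{2-o(1)}$, by the third bound of Corollary~\ref{cor:lower}.

Three questions remain open. First, with bandit feedback and i.i.d.\ contexts, our lower bounds extend down to $R=\sqrt T$, but our algorithm stops at $T^{2/3}$. We do not know whether the rate of~\cite{bh} is achievable with almost linear load. Second, our algorithm needs an oracle that returns a policy, and the optimal load for a value oracle may be larger. Third, our bounds do not match when $\log N=T^\beta$ with $0<\beta<1$, because the recursion loses a factor $\sqrt{\log N}$ in regret at each level.

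\appendix
\section{Supplementary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Identify policies with points of $\{\pm1\}^{\cX}$. The cost of a policy on a call is an affine function of this point. Open halfspaces have VC dimension $|\cX|+1$, so by Sauer's lemma they cut out at most $2^{(|\cX|+1)^2}\le2^{4T^6}$ subsets of the cube.

Draw $\lceil N/4\rceil$ independent uniform points. They all miss a given subset of uniform measure at least $N^{-1/2}$ with probability at most $e^{-\sqrt N/4}$. Since $\sqrt N\ge T^{24}$, some draw meets every open halfspace of measure at least $N^{-1/2}$. Let $\Pi_0$ consist of such a draw and the two constant policies.

Fix a small call. The policies that strictly beat all decoys form an open halfspace $E$ that contains no decoy, so $E$ has uniform measure below $N^{-1/2}$. Membership in $E$ depends on at most $m$ coordinates. Consider the likelihood ratio of $\pi$ to the uniform law on these coordinates. Its second moment under the uniform law is at most $(1+\epsilon^2)^m\le N^{1/4}$. By Cauchy--Schwarz, $\Pr[\pi\in E]\le(N^{-1/2}N^{1/4})^{1/2}=N^{-1/8}$.
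\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Fix $w$. Since $S(w_0)\ge S(w)$, the right side is at least
\[
S(w)+\beta\,\E\max\{\langle\xi,v_w\rangle,\langle\xi,v_{w_0}\rangle\}
=S(w)+\frac\beta2\,\E|\langle\xi,v_w-v_{w_0}\rangle| .
\]
Khintchine's inequality, $\E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Reveal the variables one at a time, and let $Y_1,\dots,Y_s$ be the increments of the Doob martingale of $F$. Then $|Y_i|\le D$. Given the earlier variables, $Y_i$ takes one fixed value with probability at least $1-\gamma$ and is always within $D$ of that value. So its conditional variance is at most $\gamma D^2$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\theta Y_i}$ is at most $e^{\theta^2\gamma D^2}$. Multiplying over $i$ gives the claim.
\end{proof}

\end{document}
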